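# The Range Is All the Adversary Gets: A Short Proof of the Regret Bound for Contamination Robust UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Niss and Tewari (2020) study stochastic bandits in which an adversary may replace an $\varepsilon$-fraction of each action's rewards by arbitrary values. For small $\varepsilon$, they bound the uncontaminated regret of their algorithm crUCB by $8\sigma_0\sqrt{KT\log T}+15\sum_a\Delta_a$, using either the trimmed mean or the shorth mean. We give a short, self-contained proof of this bound. Each estimator is shown to be deterministically close to the empirical mean of the true rewards, with an error proportional to their range. As a result, crUCB can be analysed as an ordinary UCB algorithm on clean data with a smaller gap. One argument covers both estimators, and both sub-Gaussian and bounded rewards. It keeps the stated constants, tolerates more contamination, and sharpens both of the original concentration inequalities.

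## 1 INTRODUCTION

We consider contaminated stochastic bandits (CSB). Each action produces i.i.d. rewards, but some are overwritten before the learner sees them. Careless survey answers and fraudulent clicks are typical examples. A single overwritten value can move an empirical mean arbitrarily far, so the crUCB algorithm of Niss and Tewari (2020) builds its index on a robust estimator.

Their analysis compares each estimator with the population mean. For the trimmed mean, the error is split into sums over the good points, the discarded good points, and the surviving contaminated points. For the shorth mean, the trimmed mean bound is first used to locate the surviving points, and then the three-way split is carried out again. The resulting confidence radii are passed through the UCB argument case by case.

We compare the estimators with the *empirical mean of the true rewards*, and we never need to know which contaminated points survive. The proof has three steps.

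**Trimmed mean:** Changing $k$ of $n$ values moves each order statistic by at most $k$ ranks. The trimmed mean is therefore within $2k/n$ times the true range of the true empirical mean.

**Shorth mean:** The shorth consists of the trimmed sample and $k$ more points, and it is no wider than the true range. The two estimators are therefore close to each other.

**Regret:** These facts remove the adversary from the problem. What remains is a Chernoff bound on i.i.d. averages, followed by Cauchy–Schwarz.

## 2 PROBLEM SETTING

This section fixes the model and the measure of performance.

**Notation** There are $K\ge2$ actions and $T\ge1$ rounds. Action $a$ has mean $\mu_a$ and gap $\Delta_a=\mu_*-\mu_a$, where $*$ is an optimal action. The smallest positive gap is $\Delta_{\min}$, and $N_a(t)$ counts the plays of $a$ in the first $t$ rounds. A vector $y\in\mathbb R^n$ has mean $\bar y$, order statistics $y_{(1)}\le\dots\le y_{(n)}$, and range $W(y)=y_{(n)}-y_{(1)}$.

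For $\sigma>0$, a random variable $X$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. By this definition, the average of $n$ independent copies is $\sigma/\sqrt n$-sub-Gaussian, and the difference of two is $\sqrt2\sigma$-sub-Gaussian. The only concentration result we assume is the Chernoff bound

$$\mathbb P(X-\mathbb EX\ge z)\le e^{-z^2/(2\sigma^2)},\qquad z\ge0. \tag{2.1}$$

### 2.1 $\varepsilon$-CONTAMINATED STOCHASTIC BANDITS

Independent true rewards $r_a(i)\sim D_a$, for $a\le K$ and $i\le T$, are drawn in advance. Each $D_a$ is $\sigma_0$-sub-Gaussian. On the $i$th play of action $a$, the true reward is $r_a(i)$ and the learner is shown a real number $x_a(i)$ of the adversary's choosing. The adversary knows the history and all true rewards, including future ones. Its only restriction is that, after any number $n$ of plays of any action $a$,

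$$\#\{i\le n: x_a(i)\ne r_a(i)\}\le\varepsilon n. \tag{2.2}$$

Rewards are indexed by play, as in the contamination constraint of Niss and Tewari (2020).

### 2.2 NOTION OF REGRET

Actions are judged by their true means. The uncontaminated regret is

$$\bar R_T=\sum_a\Delta_a\,\mathbb E N_a(T),$$

which is the quantity bounded in the original proof. We return to these conventions in Section 5.

## 3 RELATED WORK

We first describe the existing analysis of crUCB, and then the sources of the ideas we use.

### 3.1 CONTAMINATION ROBUST BANDITS

The model, the algorithm and the regret bound are due to Niss and Tewari (2020). Their treatment of the trimmed mean follows Liu et al. (2019), and they take the shorth mean from Lai et al. (2016). We know of no other proof of their bound. Later work treats randomly placed contamination with other algorithms, for best arm identification (Mukherjee et al., 2021) and for regret (Basu et al., 2022; Agrawal et al., 2023).

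Our argument also repairs two steps of the original proof. First, that proof applies an inequality for a fixed sample size at the random play counts. A direct union bound over the counts would raise the failure probability in round $t$ from order $t^{-2}$ to order $t^{-1}$, which is not summable. Second, its final split into small and large gaps evaluates to a leading constant of 16. We obtain the stated constant 8.

### 3.2 CONTAMINATION ROBUST STATISTICS

The rank comparison in our first step is well known; see Xie et al. (2018, Lemma 2) and Oliveira et al. (2025, Proposition 3.3.2).

The closest relative of our Lemma 1 comes from Byzantine distributed learning. Farhadkhani et al. (2022) bound the distance between an aggregate and the mean of the honest inputs by a multiple of the honest diameter. They cover the trimmed mean and minimum diameter averaging, which on the line is the shorth mean. Lemma 1 is a scalar variant of their bounds with nearly the same constants, and we prove it directly. Our contribution is to show that this kind of estimate suffices for all the crUCB guarantees, constants included.

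### 3.3 ANALYSIS OF UCB

Our count of suboptimal plays uses standard refinements of Auer et al. (2002). We bound the tail of the number of plays, and we give the optimal action a margin so that the union bound over its sample size is a geometric series (Audibert et al., 2009; Lattimore and Szepesvári, 2020, Chapter 8). The closing use of Cauchy–Schwarz is also standard (Bubeck and Cesa-Bianchi, 2012).

## 4 MAIN RESULTS

We state the bounds for the estimators and then the bound for crUCB. Complete proofs are in Appendix A.

### 4.1 CONTAMINATION ROBUST MEAN ESTIMATORS

Let $x\in\mathbb R^n$, $0\le\alpha<1/2$ and $k=\lfloor\alpha n\rfloor$. The original proofs treat $\alpha n$ as an integer, and Appendix B explains why we round down.

**$\alpha$-trimmed mean** The estimate $\mathrm{trMean}_\alpha(x)$ is the average of $x_{(k+1)},\dots,x_{(n-k)}$.

**$\alpha$-shorth mean** Among the blocks $x_{(j+1)},\dots,x_{(j+n-k)}$ with $0\le j\le k$, choose any one of smallest range. The estimate $\mathrm{sMean}_\alpha(x)$ is its average.

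The following lemma is all we need to know about contamination.

**Lemma 1** (Range bound). *If $x,y\in\mathbb R^n$ differ in at most $\alpha n$ coordinates, then*

$$|\mathrm{trMean}_\alpha(x)-\bar y|\le2\alpha W(y),\qquad |\mathrm{sMean}_\alpha(x)-\mathrm{trMean}_\alpha(x)|\le\frac{\alpha}{1-\alpha}W(y).$$

From now on $f$ denotes either estimator. For the trimmed mean set $c=2$. For the shorth mean assume $\alpha\le1/3$ and set $c=7/2$. In both cases Lemma 1 gives

$$|f(x)-\bar y|\le c\,\alpha\,W(y). \tag{4.1}$$

**Theorem 1** (Trimmed and shorth mean concentration). *Let $y_1,\dots,y_n$ be i.i.d. and $\sigma$-sub-Gaussian with mean $\mu$, and let $t\ge n$. With probability at least $1-3/t^2$, every $x$ that differs from $y$ in at most $\alpha n$ coordinates satisfies*

$$|f(x)-\mu|\le\sigma\sqrt{\frac{4\log t}{n}}+4c\,\alpha\sigma\sqrt{\log t}.$$

This implies Theorems 1 and 2 of Niss and Tewari (2020). Their failure probability is $4/t^2$, and their first term has an extra factor $1/(1-2\alpha)$. Their coefficients of $\alpha\sigma\sqrt{\log t}$ also exceed our values $4c=8$ and $4c=14$:

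$$\frac{4\sqrt6}{1-2\alpha}>8,\qquad \frac{(6-8\alpha)\sqrt6}{(1-2\alpha)(1-\alpha)}\ge6\sqrt6>14.$$

### 4.2 CONTAMINATION ROBUST UCB

We recall the algorithm.

> **Algorithm 1: crUCB** (Niss and Tewari, 2020)
>
> **Input:** $K$, $T$, $\alpha$, $\sigma_0$, and the estimator $f$.
>
> In round $t\le K$, play action $t$.
>
> In round $t>K$, let $n_a=N_a(t-1)$ and play an action maximizing
> $$f\big(x_a(1),\dots,x_a(n_a)\big)+\frac{\sigma_0}{1-2\alpha}\sqrt{\frac{4\log t}{n_a}}.$$

**Theorem 2** (crUCB uncontaminated regret). *Let $w=4\sigma_0\sqrt{\log T}$, and suppose that*

$$\varepsilon\le\alpha\le\frac{\Delta_{\min}}{4(\Delta_{\min}+cw)}. \tag{4.2}$$

*Then, with either estimator and against any adversary obeying (2.2),*

$$\bar R_T\le8\sigma_0\sqrt{KT\log T}+15\sum_a\Delta_a.$$

**Corollary 1** (Bounded rewards). *If the true rewards lie in $[-b,b]$, then Theorem 2 also holds with $w=2b$.*

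The four regret statements of Niss and Tewari (2020) have this same conclusion. Each assumes (4.2) with $cw$ replaced by a quantity at least as large, so all four follow.

| Estimator | True rewards | Original quantity | $cw$ |
|---|---|---|---|
| Trimmed | sub-Gaussian | $4\sigma_0\sqrt{6\log T}$ | $8\sigma_0\sqrt{\log T}$ |
| Shorth | sub-Gaussian | $9\sigma_0\sqrt{6\log T}$ | $14\sigma_0\sqrt{\log T}$ |
| Trimmed | bounded by $b$ | $4b$ | $4b$ |
| Shorth | bounded by $b$ | $9b$ | $7b$ |

**Remark** The proof treats each action separately and needs only $\Delta_a\ge4c\alpha w/(1-4\alpha)$. Any other action costs less than this threshold per play. For every $\varepsilon\le\alpha<1/4$, the regret bound therefore holds with the extra term $4c\alpha wT/(1-4\alpha)$. This recovers the original extension to larger contamination.

## 5 DISCUSSION

We have derived the concentration and regret guarantees for crUCB from the single deterministic inequality (4.1). The regret proof uses nothing else about $f$, so it applies to any estimator satisfying (4.1) for some $c$. Every event whose probability we estimate by (2.1) depends on the true rewards alone. This is why the adversary's foresight requires no further argument.

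**Limitations** Niss and Tewari (2020) also describe the game, and write the regret, with true rewards indexed by round. If the adversary cannot see future rewards, that description is equivalent to ours, and $\bar R_T$ equals the expected shortfall in true reward. An adversary with foresight of round-indexed rewards could influence which of them are collected, so the collected rewards need not be i.i.d. Neither the original proof nor ours addresses that variant.

**Dependence on the horizon** The factor $\sqrt{\log T}$ in (4.2) comes from the range of a sub-Gaussian sample. Removing it for unbounded rewards would require a finer measure of spread.

## Appendix A Proofs

### A.1 Lemma 1

*Proof.* At most $k$ coordinates differ. Write $W=W(y)$ and $m=\mathrm{trMean}_\alpha(x)$, and translate both vectors so that the entries of $y$ lie in $[0,W]$.

For $i\le n-k$, at least $i$ of the $i+k$ smallest entries of $y$ are unchanged, so $x_{(i)}\le y_{(i+k)}$. Hence

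$$(n-2k)\,m\le\sum_{i>2k}y_{(i)}\le n\bar y.$$

The first inequality also gives $m\le W$, so $nm\le n\bar y+2kW$. Applying this conclusion to $-x$ and $-y$ gives the matching lower bound, and the first claim follows.

At least $n-k$ entries of $x$ lie in $[0,W]$, so the shortest block has range at most $W$. Like every block, it contains the ranks $k+1,\dots,n-k$, whose average is $m$. Its other $k$ entries are therefore each within $W$ of $m$. Its average thus differs from $m$ by at most $kW/(n-k)\le\alpha W/(1-\alpha)$. ∎

### A.2 Theorem 1

*Proof.* Apply (2.1) to the fewer than $t^2$ differences $y_i-y_j$ with $i\ne j$. This gives

$$\mathbb P\big(W(y)>4\sigma\sqrt{\log t}\big)\le t^2\cdot t^{-4}=t^{-2}. \tag{A.1}$$

Again by (2.1), $|\bar y-\mu|\le\sigma\sqrt{4\log t/n}$ except with probability $2/t^2$. Now use (4.1). ∎

### A.3 Theorem 2 and Corollary 1

*Proof.* The case $T=1$ is trivial, so let $T\ge2$, and rescale so that $\sigma_0=1$. Fix an action $a$ with $\Delta=\Delta_a>0$. Condition (4.2) gives $4c\alpha w\le(1-4\alpha)\Delta$, and so

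$$(1-2\alpha)(\Delta-2c\alpha w)\ge(1-2\alpha)\Delta-2c\alpha w\ge\Delta/2. \tag{A.2}$$

Let $G$ be the event that the $T$ true rewards of $a$ have range at most $w$, and likewise those of $*$. By (A.1), $\mathbb P(G^c)\le2/T^2$. In the setting of Corollary 1, $G$ always holds. For $j\in\{a,*\}$ put

$$Z_j(n)=\frac{1-2\alpha}{n}\sum_{i=1}^n\big(r_j(i)-\mu_j\big),$$

which is centered and $1/\sqrt n$-sub-Gaussian.

*Removing the adversary.* Let $u=64\log T/\Delta^2$, and let $n$ be an integer with $u\le n<T$. Suppose that $G$ holds and $N_a(T)>n$. Then play number $n+1$ of action $a$ occurs in a round $t$ with $\max(n,K)<t\le T$, after some number $s\ge1$ of plays of $*$. In that round the index of $a$ is at least the index of $*$. Multiply this inequality by $1-2\alpha$ and apply (4.1) and (A.2):

$$Z_a(n)+2\sqrt{\frac{\log t}{n}}\ \ge\ Z_*(s)+2\sqrt{\frac{\log t}{s}}+\frac\Delta2.$$

This is the ordinary UCB comparison, on clean data with gap $\Delta/2$.

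*Counting plays.* Since $n\ge u$, we have $2\sqrt{\log t/n}\le\Delta/4$. Since also $t\ge n+1$, it follows that

$$Z_a(n)\ge\frac{3\Delta}{16}\qquad\text{or}\qquad -Z_*(s)\ge\frac{\Delta}{16}+2\sqrt{\frac{\log(n+1)}{s}}\ \text{ for some } s\le T.$$

Take a union bound, and use (2.1) with $(p+q)^2\ge p^2+q^2$ for $p,q\ge0$:

$$
\begin{aligned}
\mathbb P\big(N_a(T)>n\big)
&\le\frac2{T^2}+e^{-9n\Delta^2/512}+\frac1{(n+1)^2}\sum_{s\ge1}e^{-s\Delta^2/512}\\
&\le\frac2T+\frac{512}{\Delta^2(n+1)^2}.
\end{aligned}
$$

In the last step, each of the first two terms is at most $1/T$, because $T\ge2$ and $n\Delta^2\ge64\log T$. We also used $\sum_{s\ge1}e^{-sz}\le1/z$ for $z>0$.

There are at most $u+1$ integers $n$ with $0\le n<u$, and $\sum_{n\ge u}(n+1)^{-2}\le1/u$. Therefore

$$\mathbb EN_a(T)=\sum_{n=0}^{T-1}\mathbb P\big(N_a(T)>n\big)\le u+3+\frac8{\log T}\le\frac{64\log T}{\Delta^2}+15,$$

since $8/\log2<12$.

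*Summing over actions.* Let $v_a=\max\{\mathbb EN_a(T)-15,\,0\}$. Then $\Delta_a^2v_a\le64\log T$ for every $a$, and $\sum_av_a\le T$. By Cauchy–Schwarz,

$$\bar R_T-15\sum_a\Delta_a\le\sum_a\Delta_av_a\le\Big(\sum_a\Delta_a^2v_a\Big)^{1/2}\Big(\sum_av_a\Big)^{1/2}\le8\sqrt{KT\log T}.$$

Undoing the rescaling restores the factor $\sigma_0$. ∎

## Appendix B Rounding of $\alpha n$

Our estimators agree with those in the proofs of Niss and Tewari (2020) whenever $\alpha n$ is an integer. Their pseudocode rounds differently, and their concentration bounds fail if it is read literally. This appendix is not used in the proofs above.

**Trimmed mean** The pseudocode averages ranks $\lceil\alpha n\rceil$ through $n-\lceil\alpha n\rceil$. For $\alpha>0$ this list is empty at $n=1$, a case crUCB must evaluate. At $n=3$ and small $\alpha>0$ it averages the two lowest values, while removing $\lceil\alpha n\rceil$ points from each end would give the median.

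On uncontaminated standard Gaussian data, both of these estimates fall below $-z$ whenever $y_1,y_2<-z$. That event has probability $e^{-(1+o(1))z^2}$ as $z\to\infty$. The claimed confidence radius is $z=C_\alpha\sqrt{\log t}$, where $C_\alpha^2\to4/3$ as $\alpha\to0$. For small $\alpha$ and large $t$, the failure probability therefore exceeds $4/t^2$.

**Shorth mean** The pseudocode keeps $\lfloor(1-\alpha)n\rfloor+1$ points. This equals our $n-k$ unless $\alpha n$ is an integer. When $\alpha n$ is a positive integer it keeps one point too many, and an adversary who changes $\alpha n$ values can make the estimate arbitrarily large.
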